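# The Price of Non-Gaussian Directions in Zeroth-Order Tuning with Low Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of zeroth-order prompt tuning has been explained by a bound that replaces the ambient dimension $d$ with an effective dimension $D$: the largest signed trace of the Hessian, divided by the smoothness constant. That bound is stated for Gaussian search directions, but its derivation uses only their first four moments. We determine how far it extends.

Let the directions have i.i.d. coordinates from a standardized, sub-Gaussian, non-Gaussian law, and let $k\ge4$ be the first even order beyond two with a nonzero cumulant. We consider methods that move in the span of the sampled directions, on Polyak–Łojasiewicz losses with Lipschitz gradient and condition number $\kappa$. For $1\le D\le d$, the smallest $A$ such that $A\kappa\log(1/\epsilon)$ directions give relative accuracy $\epsilon$ for all $\kappa$ and $\epsilon$ is
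$$\Theta\big(D+d^{1/(k-1)}\big),$$
with constants depending on the law. Rademacher and uniform directions therefore pay $d^{1/3}$, and among these product laws only the Gaussian is dimension-free. The lower bound comes from one explicit loss with $\kappa=2$ and $D=1$, which stays above 80% of its initial value on the entire sampled subspace. The upper bound is attained by a randomized-sign estimator using exact directional derivatives.

## 1 Introduction

Black-box prompt tuning optimizes tens of thousands of parameters from loss values alone. Classical theory makes such methods $d$ times slower than gradient descent (Nesterov and Spokoiny, 2017). Zhan et al. (2024) account for the much better performance of their method, ZOT, through the effective dimension
$$D_e=\frac{\sup_x\operatorname{tr}\nabla^2f(x)}{L},$$
where $L$ is a Lipschitz constant of $\nabla f$. Their Theorem 4.3 concerns zeroth-order gradient descent (ZO-GD) with $n$ Gaussian directions per step. Under the Polyak–Łojasiewicz (PL) inequality with constant $\mu$, it states that
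$$\mathbb E f(x_t)-f^*\le\Big(1-\frac{n}{D_e+n+1}\,\frac{\mu}{L}\Big)^t\big(f(x_0)-f^*\big).\tag{1}$$
The hypothesis is unusually weak. It is imposed at each point separately, and negative eigenvalues may cancel positive ones.

Many black-box methods do not use Gaussian directions. Simultaneous perturbation (SPSA) typically uses random signs (Spall, 1992), and Black-Box Tuning (BBT) searches the range of a matrix with uniform entries (Sun et al., 2022). The derivation of (1) suggests that this should not matter, since it involves only four moments of the directions.

We show that it does matter, however many moments are matched. A loss can test whether the coordinates of the prompt look like a Gaussian sample, and can penalize every prompt that fails. We build such a penalty from eigenfunctions of the Laplacian. It contributes only a constant to the Hessian trace, yet it blocks every combination of too few non-Gaussian directions.

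The paper makes three contributions, all for directions with i.i.d. standardized sub-Gaussian coordinates.

- **Lower bound.** For every non-Gaussian law, the span of $c\,d^{1/(k-1)}$ directions contains, with high probability, no point that lowers our loss by more than 20% (Theorem 3.1). The loss has $\kappa=2$, $D_e\le1$ and a Lipschitz gradient. Step sizes, clipping and momentum cannot help.
- **Matching algorithm.** With exact directional derivatives, $O(D_e+d^{1/(k-1)})$ directions per step recover the rate of gradient descent up to a constant (Theorem 3.2).
- **Limit of the original guarantee.** For one-direction ZO-GD with a non-Gaussian law and large $\kappa$, any bound of the form (1) must lose a factor of order $\sqrt d$, even on $C^\infty$ losses (Proposition 3.4).

## 2 Problem Formulation

### 2.1 Losses

Norms are Euclidean or operator norms, and $x^{(i)}$ is the $i$-th coordinate of $x$.

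**Definition 2.1 (Loss class).** For $0<\mu\le L$ and $D\ge1$, the class $\mathcal F_d(L,\mu,D)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $f^*=\inf f>-\infty$ and $L$-Lipschitz gradient such that
$$\tfrac12\|\nabla f\|^2\ge\mu(f-f^*)\ \text{ everywhere},\qquad \operatorname{tr}\nabla^2f\le DL\ \text{ almost everywhere}.$$
The Hessian exists almost everywhere by Rademacher's theorem. We write $\kappa=L/\mu$.

### 2.2 Directions and Span Methods

Let $\nu$ be a sub-Gaussian law on $\mathbb R$ with mean zero and variance one. The directions $z_1,z_2,\ldots$ are independent with law $\nu^{\otimes d}$. Constants $c,C>0$ depend only on $\nu$ and may change between lines.

**Definition 2.2 (Order).** The order $k$ of a non-Gaussian $\nu$ is the smallest even $r\ge4$ for which its $r$-th cumulant is nonzero.

Let $\bar\nu$ be the law of $(\zeta-\zeta')/\sqrt2$ for independent $\zeta,\zeta'\sim\nu$. Its odd cumulants vanish, and its even cumulants are nonzero multiples of those of $\nu$. If no $k$ existed, $\bar\nu$ would be Gaussian, and so would $\nu$ by Cramér's decomposition theorem. Hence $k$ is finite. The Rademacher and uniform laws have $k=4$.

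**Definition 2.3 (Span method).** A span method with $q$ directions returns a point of $x_0+\operatorname{span}(z_1,\ldots,z_q)$. Its coefficients may depend arbitrarily on the directions and on $f$.

This covers ZO-GD and ZOT run with $\nu$-directions, for any perturbation scale and hyper-parameters. It also covers BBT with a $q$-dimensional subspace and any inner solver.

**Definition 2.4 (Slowdown factor).** $A_\nu(d,D)$ is the infimum of all $A$ with the following property. For all $L,\mu$, all $\epsilon\in(0,\frac12]$, all $f\in\mathcal F_d(L,\mu,D)$ and all $x_0$, some span method with at most $A\kappa\log(1/\epsilon)$ directions returns $\hat x$ satisfying
$$\mathbb Ef(\hat x)-f^*\le\epsilon\,(f(x_0)-f^*).$$

### 2.3 Randomized-Sign Descent

As in the analysis of (1), our algorithm observes $\langle\nabla f(x),z\rangle$, the limit of a two-point difference as the perturbation scale tends to zero. It draws from $\bar\nu^{\otimes d}$ by combining two $\nu$-directions. Let $\operatorname{clip}(t)$ be the projection of $t$ onto $[-\frac12,\frac12]$.

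> **Algorithm 1: one step of Randomized-Sign Descent.**
>
> **Input:** point $x$, batch size $n$, constant $\theta\in(0,\frac12]$, and weights $b_1,\ldots,b_n$ from Lemma A.4. Write $g=\nabla f(x)$ and $B=\sum_jb_j$.
>
> 1. Draw $\bar z_1',\ldots,\bar z_n'\sim\bar\nu^{\otimes d}$ and set $s=\big(\frac1n\sum_j\langle g,\bar z_j'\rangle^2\big)^{1/2}$. If $s=0$, return $x$.
> 2. Draw $\bar z_1,\ldots,\bar z_n\sim\bar\nu^{\otimes d}$. Given these, draw independent signs $\xi_j\in\{\pm1\}$ with means $\operatorname{clip}(\theta\langle g,\bar z_j\rangle/s)$.
> 3. Return $x^+=x-\dfrac{s}{L\theta B}\sum_jb_j\xi_j\bar z_j$.

One step uses $4n$ directions from $\nu^{\otimes d}$ and $2n$ directional derivatives.

## 3 Main Results

### 3.1 A Loss That Tests for Gaussianity

Let $d\ge3$ and $m=\lfloor(d-1)/2\rfloor$. From $x\in\mathbb R^d$ form the orthonormal coordinates
$$w=x^{(d)},\qquad y^{(i)}=\big(x^{(2i)}-x^{(2i-1)}\big)/\sqrt2\quad(1\le i\le m).$$
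With $v$ uniform on the unit sphere of $\mathbb R^m$, define
$$u_\omega(y)=\frac1m\sum_{i=1}^m\cos(\omega y^{(i)})-\mathbb E_v\cos(\omega\langle v,y\rangle),\qquad 
U(y)=\frac m6\int_0^m e^{-\omega^2\|y\|^2/m}\,u_\omega(y)^2\,\frac{d\omega}{\omega^3}.\tag{2}$$
The function $u_\omega$ compares the empirical characteristic function of the coordinates with a nearly Gaussian one. The hard loss is
$$f_{\rm hard}(x)=\frac12\Big(\frac1{10}\sqrt{1+w^2+U(y)}-w\Big)_+^2.\tag{3}$$
It does not depend on $\nu$.

**Theorem 3.1 (Lower bound).** *The loss $f_{\rm hard}$ belongs to $\mathcal F_d(\frac32,\frac34,1)$ and has minimum zero. For every non-Gaussian $\nu$ of order $k$ there are $c,C>0$ such that, if $1\le Q\le c\,d^{1/(k-1)}$, then with probability at least $1-Ce^{-cQ}$,*
$$f_{\rm hard}(x)\ge0.8\,f_{\rm hard}(0)>0\qquad\text{for all }x\in\operatorname{span}(z_1,\ldots,z_Q).$$

The proof is in Appendix A.1. For comparison, gradient descent with step $1/L$ at least halves this loss at every iteration.

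### 3.2 A Matching Upper Bound

**Theorem 3.2 (Convergence).** *For every non-Gaussian $\nu$ of order $k$ there are $\theta,K>0$ with the following property. If $n\ge K(D+d^{1/(k-1)})$, then for every $f\in\mathcal F_d(L,\mu,D)$ the iterates of Algorithm 1 satisfy*
$$\mathbb Ef(x_t)-f^*\le2\Big(1-\frac1{4\kappa}\Big)^t\big(f(x_0)-f^*\big).$$

**Corollary 3.3 (Sharp slowdown).** *For non-Gaussian $\nu$ of order $k$ and $1\le D\le d$,*
$$c\,\big(D+d^{1/(k-1)}\big)\le A_\nu(d,D)\le C\,\big(D+d^{1/(k-1)}\big).$$
*For Gaussian $\nu$, the slowdown factor is $\Theta(D)$.*

The proofs are in Appendices A.2 and A.3.

### 3.3 Consequence for ZO-GD

ZO-GD uses the update $x_1=x_0-\frac\gamma n\sum_{j\le n}\langle\nabla f(x_0),z_j\rangle z_j$ with a fixed step size $\gamma>0$.

**Proposition 3.4.** *For every non-Gaussian $\nu$ of order $k$ there are $\kappa_0,C$ with the following property. Let $\kappa\ge\kappa_0$ and $\eta>0$. Suppose that*
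$$\mathbb Ef(x_1)-f^*\le(1-\eta)\big(f(x_0)-f^*\big)$$
*for all $x_0$ and all $C^\infty$ losses in $\mathcal F_d(L,\mu,D)$. Then*
$$\eta\le\frac C\kappa\min\Big\{1,\sqrt{n^{k-1}/d}\Big\}.$$

The proof is in Appendix A.4. A guarantee of the form (1) therefore spends $n/\eta\ge c\kappa d^{1/(k-1)}$ directions per constant-factor reduction of the loss. When $n=1$, it spends at least $c\kappa\sqrt d$.

## 4 Discussion

### 4.1 Where the Exponent Comes From

The following intuition guides both proofs. A combination $\sum_{j\le q}a_jz_j$ with $\|a\|=1$ can advance about $\sqrt q$ along a useful direction. Each of its coordinates departs from Gaussianity by at least order $q^{1-k/2}$, because even cumulants cannot cancel. The total departure is $\sqrt d\,q^{1-k/2}$, and the two quantities balance at $q^{k-1}=d$.

### 4.2 Why Moments Do Not Suffice

The law with mass $\frac23$ at $0$ and $\frac16$ at each of $\pm\sqrt3$ shares its first four moments with the Gaussian. It therefore satisfies the moment identity in Lemma A.1 of Zhan et al. (2024). It has order $6$, so Proposition 3.4 shows that (1) fails for it in high dimension.

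The step that breaks is their Eq. (19). There the expectation passes through the eigenvectors and eigenvalues of the Hessian at an intermediate point, although that point depends on the directions. For Gaussian directions the conclusion survives, with $D_e+3$ in place of $D_e+1$, by the heat equation (Appendix A.3).

By contrast, suppose that one matrix $0\preceq H\preceq LI$ with $\operatorname{tr}H\le rL$ dominates the Hessian everywhere. This is a global version of the assumption of Malladi et al. (2023). Then $f$ has a fixed quadratic upper model, and four moments do give a slowdown of $O(1+r)$ for every $\nu$. Weakening the effective rank $r$ to $D_e$ thus costs nothing for Gaussian directions, but costs a power of $d$ for every other law considered here.

## 5 Related Work

Effective-dimension bounds for zeroth-order methods are due to Yue et al. (2023), Malladi et al. (2023) and Zhan et al. (2024). The closest recent results are those of Akiyama (2026) and Peng et al. (2026). Akiyama proves dimension-free rates for Gaussian directions under a pointwise bound on the Hessian's trace norm. That paper identifies the direction-dependent Hessian as the main obstacle and leaves other probe distributions to future work. Peng et al. treat a pointwise bound on the positive eigenvalues, and show that deterministic methods pay a factor linear in $d$. Their randomized lower bound uses a quadratic, as does the elementary $\Omega(D)$ term in Corollary 3.3. We know of no earlier lower bound that separates Gaussian from other i.i.d. sub-Gaussian directions by a power of $d$ at constant effective dimension.

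Other comparisons point away from such a separation. Mean-square and variance criteria favor perturbations of fixed magnitude, such as random signs (Sadegh and Spall, 1998; Ma and Huang, 2025). Random embeddings also obey broad universality laws (Oymak and Tropp, 2018).

Several of our tools are borrowed. The statistic $U$ is modeled on the normality test of Epps and Pulley (1983), with the centering and weights changed to control its Hessian. Generic weights were shown to improve the central limit theorem by Klartag and Sodin (2012). Bobkov (2018) derives Wasserstein rates from Edgeworth expansions, and Lemma A.5 is a variant of these results with the uniformity we need. The passage from entropy to coupling follows Marton (1996) and Talagrand (1996).

## 6 Conclusion

Under a signed Hessian trace bound, the law of the search directions matters beyond any fixed number of moments. For span methods with i.i.d. sub-Gaussian coordinates, its exact cost is an additive $d^{1/(k-1)}$ in the slowdown factor. The Gaussian is the only such law for which the effective dimension alone controls that factor.

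## Limitations

The results are worst-case and asymptotic in $d$, and we make no claim about trained language models. In particular, BBT's default subspace dimension of 500 is well above $d^{1/3}$ at its prompt size.

The slowdown factor is uniform over $\kappa$ and $\epsilon$. We do not determine the best number of directions for each pair separately.

Like a squared hinge, $f_{\rm hard}$ is $C^\infty$ except across the boundary of its set of minimizers. Remark A.3 gives a $C^\infty$ version satisfying PL above any prescribed tolerance. We do not know whether Theorem 3.1 holds for a $C^2$ loss that satisfies PL everywhere. Proposition 3.4 does hold for such losses.

## A Appendix

Throughout, $\varphi$ is the characteristic function of $\bar\nu$, which is real and even.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *The function $U$ is $C^\infty$ and nonnegative, with $U(0)=0$. It satisfies $\|\nabla^2U\|\le2$, $\operatorname{tr}\nabla^2U\le2$ and $\|\nabla U\|^2\le4U$.*

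**Proof.** The quotient $u_\omega(y)/\omega^2$ is entire in $(\omega,y)$. The integrand in (2) is therefore smooth on $[0,m]\times\mathbb R^m$, and we may differentiate under the integral.

Fix $\omega$ and write $u=u_\omega$, $\tau=\omega^2\|y\|^2/m$ and $\chi=e^{-\tau}$. Both terms of $u$ average $\cos(\omega\langle v,y\rangle)$ over unit vectors $v$ with $\mathbb Evv^\top=I/m$. Using $0\le1-\cos t\le t^2/2$, $|\sin t|\le|t|$ and Cauchy–Schwarz, we obtain
$$|u|\le\frac\tau2,\qquad\|\nabla u\|\le2\omega\sqrt{\frac\tau m},\qquad\|\nabla^2u\|\le\frac{2\omega^2}m,\qquad\operatorname{tr}\nabla^2u=-\omega^2u.$$
Direct differentiation gives
$$\|\nabla\chi\|=2\omega\sqrt{\frac\tau m}\,\chi,\qquad\|\nabla^2\chi\|\le\frac{\omega^2}m(2+4\tau)\chi,\qquad\operatorname{tr}\nabla^2\chi\le\frac{\omega^2}m\,4\tau\chi.$$
Now expand
$$\nabla^2(\chi u^2)=2\chi\nabla u\nabla u^\top+2\chi u\nabla^2u+2u(\nabla\chi\nabla u^\top+\nabla u\nabla\chi^\top)+u^2\nabla^2\chi.$$
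In units of $\chi\omega^2/m$, the four terms have norms at most $8\tau$, $2\tau$, $8\tau^2$ and $\tau^2/2+\tau^3$. Their traces are at most $8\tau$, $0$, $8\tau^2$ and $\tau^3$. The zero is the key estimate: the second term has trace $-2\chi\omega^2u^2$.

At $y=0$ all four terms vanish. For $y\ne0$ we have $d\omega/\omega=d\tau/(2\tau)$, so both $\|\nabla^2U\|$ and $\operatorname{tr}\nabla^2U$ are at most
$$\frac16\int_0^\infty e^{-\tau}(10\tau+9\tau^2+\tau^3)\frac{d\tau}{2\tau}=\frac{21}{12}<2.$$
The gradient bound holds for every nonnegative function with $2$-Lipschitz gradient. ∎

**Lemma A.2.** *There are $c_0,c,C>0$ with the following property. If $1\le Q\le(c_0d)^{1/(k-1)}$, then with probability at least $1-Ce^{-cQ}$, every $x=\sum_{j\le q}a_jz_j$ with $q\le Q$ satisfies*

1. *$|w|\le C\sqrt Q\,\|a\|$;*
2. *$U(y)\ge c\,d\,q^{2-k}\|a\|^2$ whenever $\|a\|\ge1/m$.*

**Proof.** For small $c_0$ we have $m\ge d/4$ and, for all $q\le Q$,
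$$\sqrt{Q/m}=Q^{1-k/2}\sqrt{Q^{k-1}/m}\le2\sqrt{c_0}\;q^{1-k/2}.\tag{4}$$
Pad $a$ with zeros. Then $y=Ya$ and $w=\langle W,a\rangle$, where $Y\in\mathbb R^{m\times Q}$ has i.i.d. $\bar\nu$ entries and $W\sim\nu^{\otimes Q}$. Let $Y_i$ denote the rows of $Y$.

*Concentration.* With probability at least $1-Ce^{-cQ}$,
$$\|W\|\le C\sqrt Q,\qquad\Big\|\frac{Y^\top Y}m-I\Big\|\le C\sqrt{\frac Qm},\qquad\sup_{\|b\|\le1}\Big|\frac1m\sum_i\cos\langle Y_i,b\rangle-\prod_j\varphi(b_j)\Big|\le5\sqrt{\frac Qm}.\tag{5}$$
The first bound is Bernstein's inequality and gives claim 1. The second is the covariance bound for independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1).

For the third, apply symmetrization and the contraction principle to the $1$-Lipschitz function $1-\cos$ (Boucheron et al., 2013, Chapter 11). With independent uniform signs $\xi_i$, the expected supremum is at most $4\,\mathbb E\|\frac1m\sum_i\xi_iY_i\|\le4\sqrt{Q/m}$. Changing one row changes the supremum by at most $2/m$. By McDiarmid's inequality, a further deviation of $\sqrt{Q/m}$ has probability at most $e^{-Q/2}$.

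*Bias.* Near zero, $\log\varphi(t)=-t^2/2+\ell(t)$, where $\ell(t)=\beta t^k(1+O(t^2))$ and $\beta\ne0$. Choose $t_0\le\frac12$ such that $2|\beta|t_0^k\le1$ and $\ell(t)/(\beta t^k)\in[\frac12,2]$ for $0<|t|\le t_0$.

Let $\hat a=a/\|a\|$ and $t\in[t_0/2,t_0]$. Since $k$ is even, all the numbers $\ell(t\hat a_j)$ have the same sign. Jensen's inequality gives $\sum_j\hat a_j^k\ge q^{1-k/2}$. Hence $c\,q^{1-k/2}\le|\sum_j\ell(t\hat a_j)|\le1$, and
$$\Big|\prod_j\varphi(t\hat a_j)-e^{-t^2/2}\Big|\ge c_1q^{1-k/2}.\tag{6}$$

*Detection.* Put $\omega=t/\|a\|$ and $\tau=\omega^2\|y\|^2/m$. By (5), $|\tau-t^2|\le C\sqrt{Q/m}$, so $\tau\le1$ for small $c_0$.

Write a standard Gaussian vector in $\mathbb R^m$ as $G=\|G\|v$. Since $e^{-\tau/2}=\mathbb E\cos(\omega\langle G,y\rangle/\sqrt m)$,
$$\big|\mathbb E_v\cos(\omega\langle v,y\rangle)-e^{-\tau/2}\big|\le\omega\;\mathbb E\Big|\frac{\|G\|}{\sqrt m}-1\Big|\;\mathbb E|\langle v,y\rangle|\le\sqrt{\frac{2\tau}m}.$$
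Together with (5), this yields
$$u_\omega(y)=\prod_j\varphi(t\hat a_j)-e^{-t^2/2}+O\big(\sqrt{Q/m}\big).$$
By (4) and (6), $|u_\omega(y)|\ge\frac12c_1q^{1-k/2}$ once $c_0$ is small.

If $\|a\|\ge1/m$, the frequencies $t_0/(2\|a\|)\le\omega\le t_0/\|a\|$ lie in $(0,m]$. The integral of $\omega^{-3}$ over them is $3\|a\|^2/(2t_0^2)$. Restricting (2) to these frequencies proves claim 2. ∎

**Proof of Theorem 3.1.** The coordinates $(w,y)$ are orthonormal, so we may compute derivatives in them. Let $V=1+w^2+U(y)$ and $R=\sqrt V$. Lemma A.1 gives $\|\nabla^2V\|\le2$, $\operatorname{tr}\nabla^2V\le4$ and $\|\nabla R\|\le1$. Since $R\nabla^2R=\frac12\nabla^2V-\nabla R\nabla R^\top$,
$$-2I\preceq R\nabla^2R\preceq I,\qquad R\operatorname{tr}\nabla^2R\le2.$$

Put $h=R/10-w$. Then $0.9\le\|\nabla h\|\le1.1$ and $h\le1.1R$. On $\{h>0\}$,
$$\nabla^2f_{\rm hard}=\nabla h\nabla h^\top+\frac h{10R}\,R\nabla^2R.$$
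This matrix has norm at most $1.32$ and trace at most $1.43$. The Hessian vanishes on $\{h<0\}$, and $\{h=0\}$ is a null set. The gradient $h_+\nabla h$ is locally Lipschitz, so it is globally $\frac32$-Lipschitz.

The loss vanishes at $y=0$, $w=1$, and $\frac12\|\nabla f_{\rm hard}\|^2\ge0.81f_{\rm hard}$ everywhere. Thus $f_{\rm hard}\in\mathcal F_d(\frac32,\frac34,1)$. Also $f_{\rm hard}(0)=1/200$.

Now work on the event of Lemma A.2 with $q=Q$. Decreasing $c_0$ does not affect its other constants.

- If $\|a\|\ge1/m$, then $R^2\ge c\,dQ^{2-k}\|a\|^2\ge(c/c_0)Q\|a\|^2\ge10^4w^2$ for small $c_0$.
- If $\|a\|<1/m$, then $|w|\le C\sqrt Q/m\le2C\sqrt{c_0}\le R/100$ for small $c_0$.

In both cases $h\ge0.09R\ge0.09$, so $f_{\rm hard}(x)\ge0.81f_{\rm hard}(0)$. ∎

**Remark A.3.** Replace $\frac12t_+^2$ in (3) by $p(t)=\frac12\mathbb E(t-\delta\Xi)_+^2$, where $\Xi$ has a smooth density supported in $[0,1]$. The resulting loss $p(h)$ is $C^\infty$. Since $0\le p''\le1$ and $0\le p'\le t_+$, the Hessian bounds are unchanged. Since $p'\ge t-\delta$ and $p\le t_+^2/2$, PL holds with $\mu=\frac34$ wherever $p(h)\ge450\delta^2$. For small $\delta$, the bound $h\ge0.09$ on the span still gives the factor $0.8$.

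### A.2 Proof of Theorem 3.2

We show that a step of Algorithm 1 is close to a gradient step plus Gaussian noise. Write $W_2$ for the quadratic Wasserstein distance. In Lemmas A.4–A.6, $n$ exceeds a constant depending on $\nu$.

**Lemma A.4 (Weights).** *There is a unit vector $b$ with $\frac1{2\sqrt n}\le b_j\le\frac2{\sqrt n}$ such that*
$$\sum_j\big(1-\varphi(b_jt)^2\big)\ge c\min\{t^2,n\}\qquad\text{for all }|t|\le n^{5k}.$$

**Proof.** Draw $\beta_j$ independently and uniformly from $[1,2]$. Put $b=\beta/\|\beta\|$ and $s=t/\|\beta\|$. Choose $s_0>0$ such that $1-\varphi(r)^2\ge r^2/2$ for $|r|\le2s_0$. If $|s|\le s_0$, the sum is at least $t^2/2$.

For independent $\zeta,\zeta'\sim\bar\nu$, we have $1-\varphi(r)^2=\mathbb E[1-\cos r(\zeta-\zeta')]$. For every $r\neq0$,
$$\mathbb E[1-\cos\beta_1r]\ge1-\Big|\frac{\sin(r/2)}{r/2}\Big|\ge c\min\{r^2,1\}.$$
Therefore $\mathbb E[1-\varphi(\beta_1s)^2]\ge c'>0$ uniformly over $|s|\ge s_0$.

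For each such $s$, Hoeffding's inequality gives $\sum_j(1-\varphi(\beta_js)^2)\ge c'n/2$, except with probability $e^{-cn}$. This sum is $4n$-Lipschitz in $s$. A union bound over a grid of mesh $c'/16$ shows that it is at least $c'n/4$ throughout $s_0\le|s|\le n^{5k}$, with probability tending to one. ∎

**Lemma A.5 (One coordinate).** *Let $X_1,\ldots,X_n$ be i.i.d. with density $1+\psi$ with respect to $\bar\nu$. Suppose $|\psi(t)|\le\min\{\frac12,\delta|t|\}$ with $\delta\le n^{-1/4}$. Then $T=\sum_jb_j(X_j-\mathbb EX_j)$ satisfies*
$$W_2\big(T,\mathcal N(0,1)\big)\le C\alpha,\qquad\alpha:=n^{1-k/2}+\delta.$$

**Proof.** Each fixed moment of $X_1$, and hence each fixed cumulant, differs from that of $\bar\nu$ by $O(\delta)$. For $r\ge2$, the $r$-th cumulant of $T$ is $\sum_jb_j^r$ times that of $X_1$. The cumulants of $\bar\nu$ vanish for $3\le r<k$, and $\sum_jb_j^r=O(n^{1-r/2})$. So every fixed cumulant of $T$ is within $O(\alpha)$ of the corresponding cumulant of $\mathcal N(0,1)$.

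*Fourier estimates.* For $|t|\le\log n$, Taylor-expand the log-characteristic function of each summand to a sufficiently large order depending on $k$. The remainders are uniform because the moments of $X_1$ are uniformly bounded. This gives
$$\log\mathbb Ee^{itT}=-t^2/2+p(it)+O(|t|n^{-5k-1}).$$
Here $p$ is a real polynomial of bounded degree, with coefficients $O(\alpha)$ and no constant or linear term.

Since $\alpha\le2n^{-1/4}$, we have $|p(it)|\le|t|n^{-1/5}$ on this range. Expanding $e^{p}$ to a sufficiently large fixed order gives
$$\mathbb Ee^{itT}=e^{-t^2/2}\big(1+P(it)\big)+O(|t|n^{-5k-1}),\tag{7}$$
where $P$ has the same properties as $p$.

The law of $X_1$ dominates $\bar\nu/2$. Its characteristic function therefore has modulus at most $\frac12(1+|\varphi|)\le1-\frac14(1-\varphi^2)$. By Lemma A.4, both $\mathbb Ee^{itT}$ and $e^{-t^2/2}(1+P(it))$ are $O(e^{-c\log^2n})$ for $\log n\le|t|\le n^{5k}$.

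*Distribution functions.* Let $F$ and $\Phi$ be the distribution functions of $T$ and $\mathcal N(0,1)$. Let $\tilde F$ be that of the signed measure with Fourier transform $e^{-t^2/2}(1+P(it))$. Then $\tilde F-\Phi$ equals $\Phi'$ times a polynomial of bounded degree $N$ with coefficients $O(\alpha)$.

Esseen's smoothing inequality (Petrov, 1975, Chapter V) states that, for $M>0$,
$$\sup|F-\tilde F|\le C\int_{-M}^M\frac{|\mathbb Ee^{itT}-e^{-t^2/2}(1+P(it))|}{|t|}\,dt+\frac{C\sup|\tilde F'|}M.$$
With $M=n^{5k}$, the estimates above give $\sup|F-\tilde F|\le Cn^{-5k}$.

Put $r_n=\sqrt{4k\log n}$. For $|r|\le r_n+1$ we have $\Phi'(r)\ge cn^{-4k}$. Since $\alpha\ge n^{-k}$, it follows that on this range
$$|F(r)-\Phi(r)|\le C\alpha(1+|r|)^N\Phi'(r).$$

*Quantile coupling.* For $|r|\le r_n$, let $\Delta=C'\alpha(1+|r|)^N$. For large $n$ we have $\Delta(1+|r|)\le1$, so $\Phi'$ varies by a bounded factor on $[r-\Delta,r+\Delta]$. A sufficiently large $C'$ then gives $F(r-\Delta)<\Phi(r)<F(r+\Delta)$. Hence $|F^{-1}(\Phi(r))-r|\le\Delta$.

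Realize $T=F^{-1}(\Phi(G))$ with $G\sim\mathcal N(0,1)$. Since $\mathbb ET^4\le C$, Cauchy–Schwarz gives
$$\mathbb E(T-G)^2\le C\alpha^2+C\,\mathbb P(|G|>r_n)^{1/2}\le C\alpha^2+Cn^{-k}\le C\alpha^2.\qquad∎$$

**Lemma A.6 (Coupling).** *Let $v\in\mathbb R^d$ with $\|v\|\le1$. Let $(\bar z_j,\xi_j)$ be i.i.d. with $\bar z_j\sim\bar\nu^{\otimes d}$, $\xi_j\in\{\pm1\}$ and $\mathbb E[\xi_j\mid\bar z_j]=\operatorname{clip}\langle v,\bar z_j\rangle$. Then $S=\sum_jb_j\xi_j\bar z_j$ can be coupled with $G\sim\mathcal N(0,I_d)$ so that*
$$\mathbb E\|S-Bv-G\|^2\le C\big(n\|v\|^4+\sqrt n+d\,n^{2-k}\big).$$

**Proof.** By symmetry, $X=\xi_1\bar z_1$ has density $1+\operatorname{clip}\langle v,\cdot\rangle$ with respect to $\bar\nu^{\otimes d}$. Write $t=\langle v,\bar z_1\rangle$. The variable $t/\|v\|$ is sub-Gaussian with a constant depending only on $\nu$.

*Mean.* We have $\mathbb EX=\mathbb E[\operatorname{clip}(t)\bar z_1]$ and $\mathbb E[t\bar z_1]=v$. Since $|\operatorname{clip}(t)-t|\le t^2$, Cauchy–Schwarz against a unit vector gives $\|\mathbb EX-v\|\le(\mathbb Et^4)^{1/2}\le C\|v\|^2$. As $B\le\sqrt n$,
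$$\|\mathbb ES-Bv\|^2\le Cn\|v\|^4.\tag{8}$$

*Marginals.* The coordinate $X^{(i)}$ has density $1+\psi_i$ with respect to $\bar\nu$, where
$$\psi_i(r)=\mathbb E\operatorname{clip}\Big(v^{(i)}r+\sum_{l\ne i}v^{(l)}\bar z_1^{(l)}\Big).$$
Symmetry gives $\psi_i(0)=0$, so $|\psi_i(r)|\le\min\{\frac12,|v^{(i)}r|\}$. Lemma A.5 applies whenever $|v^{(i)}|\le n^{-1/4}$. There are at most $\sqrt n$ other coordinates, and each $S^{(i)}$ has variance at most $\frac32$. Thus
$$\sum_iW_2^2\big(S^{(i)}-\mathbb ES^{(i)},\mathcal N(0,1)\big)\le C\big(dn^{2-k}+\sqrt n\big).\tag{9}$$

*Dependence.* Let $X^\circ$ have density $e^{\langle v,\cdot\rangle}/M$ with respect to $\bar\nu^{\otimes d}$, where $M=\mathbb Ee^t\in[1,1+C\|v\|^2]$. Its coordinates are independent. Since
$$|1+\operatorname{clip}(t)-e^t/M|\le C(t^2+\|v\|^2)e^{|t|},$$
bounding relative entropy by the chi-square divergence gives
$$\mathrm{KL}(X\,\|\,X^\circ)\le\mathbb E\big[(1+\operatorname{clip}(t)-e^t/M)^2Me^{-t}\big]\le C\|v\|^4.$$
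For independent copies $X_j^\circ$, the sum $\sum_jb_jX_j^\circ$ has a product law. By data processing, the relative entropy of $S$ with respect to that law is at most $Cn\|v\|^4$. Among product laws, the product $\Pi$ of the marginals of $S$ minimizes this relative entropy. Hence $\mathrm{KL}(S\,\|\,\Pi)\le Cn\|v\|^4$.

*Assembly.* Pass each $S^{(i)}-\mathbb ES^{(i)}$ through the Markov kernel of its optimal coupling with $\mathcal N(0,1)$, using independent randomness. Call the result $G'$. Then $\mathbb E\|S-\mathbb ES-G'\|^2$ is bounded by (9).

The same procedure maps $\Pi$ to $\mathcal N(0,I_d)$, so $\mathrm{KL}(G'\,\|\,\mathcal N(0,I_d))\le Cn\|v\|^4$. Talagrand's (1996) inequality states that
$$W_2^2(\,\cdot\,,\mathcal N(0,I_d))\le2\,\mathrm{KL}(\,\cdot\,\|\,\mathcal N(0,I_d)).$$
It couples $G'$ with a standard Gaussian $G$ at cost $Cn\|v\|^4$. Combining this with (8) and (9) proves the lemma. ∎

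**Lemma A.7 (Gaussian noise).** *If $f\in\mathcal F_d(L,\mu,D)$ and $G\sim\mathcal N(0,I_d)$, then*
$$\mathbb Ef(x+\sigma G)\le f(x)+DL\sigma^2/2.$$
*If $G$ is standard Gaussian on a hyperplane through the origin, the same holds with $D+1$ in place of $D$.*

**Proof.** Mollification preserves the bounds on the norm and trace of the Hessian, so we may assume that $f$ is smooth and then pass to the limit. Integrate the identity
$$\frac{d}{dt}\mathbb Ef(x+\sqrt tG)=\frac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt tG)$$
over $0\le t\le\sigma^2$. Restricting the trace to a hyperplane increases it by at most $L$. ∎

**Proof of Theorem 3.2.** Define $\mathcal V=f-f^*-\|\nabla f\|^2/(4L)$. Since $\|\nabla f\|^2\le2L(f-f^*)$,
$$\tfrac12(f-f^*)\le\mathcal V\le f-f^*.$$
Smoothness and Young's inequality give, for all $x',x''$,
$$\mathcal V(x')\le f(x'')-f^*+\tfrac{3L}2\|x'-x''\|^2.\tag{10}$$
Fix $x$ with $g=\nabla f(x)\ne0$; if $g=0$ there is nothing to prove. The gradient step $\bar x=x-g/L$ satisfies
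$$f(\bar x)-f^*\le\mathcal V(x)-\|g\|^2/(4L).\tag{11}$$

Condition on $s$ and put $\sigma=s/(L\theta B)$. Since $B\ge\sqrt n/2$, we have $\sigma^2\le4s^2/(L^2\theta^2n)$. Call $s$ *good* if $\|g\|/2\le s\le2\|g\|$. By Bernstein's inequality, $s$ is good except with probability $2e^{-cn}$.

For good $s$, the vector $v=\theta g/s$ has $\|v\|\le2\theta\le1$, and $\sigma Bv=g/L$. Lemma A.6 therefore represents the step as
$$x^+=\bar x-\sigma G-\sigma(S-Bv-G).$$
Apply (10) with $x''=\bar x-\sigma G$, followed by Lemma A.7 and (11). This gives
$$\mathbb E[\mathcal V(x^+)\mid s]\le\mathcal V(x)-\frac{\|g\|^2}{4L}+\frac{C\|g\|^2}L\Big[\theta^2+\theta^{-2}\Big(\frac Dn+\frac1{\sqrt n}+\frac d{n^{k-1}}\Big)\Big].$$

For all other $s$, apply (10) with $x''=\bar x$. Since $\mathbb E[\|S\|^2\mid s]\le nd$,
$$\mathbb E\big[\|x^+-\bar x\|^2\mid s\big]\le\frac{8ds^2}{L^2\theta^2}+\frac{2\|g\|^2}{L^2}.$$
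We have $\mathbb Es^4\le C\|g\|^4$. By Cauchy–Schwarz, these values of $s$ add at most $C\theta^{-2}de^{-cn}\|g\|^2/L$ to the expected error.

Choose $\theta$ small and then $K$ large, noting that $d\le(n/K)^{k-1}$. The total error is then at most $\|g\|^2/(8L)$. The PL inequality gives $\|g\|^2\ge2\mu\mathcal V(x)$, so
$$\mathbb E\mathcal V(x^+)\le\Big(1-\frac1{4\kappa}\Big)\mathcal V(x).$$
Iterating and comparing $\mathcal V$ with $f-f^*$ completes the proof. ∎

### A.3 Proof of Corollary 3.3

*Upper bound.* Run Algorithm 1 for $\lceil4\kappa\log(2/\epsilon)\rceil$ steps and apply Theorem 3.2.

*Lower bound of order $D$.* Let $D'=\lfloor D\rfloor$, and let $P$ restrict a vector to its first $D'$ coordinates. The loss $f(x)=\frac12\|Px-e_1\|^2$ lies in $\mathcal F_d(1,1,D)$. Its minimum on the span of $q$ directions is $f(0)(1-\|\Pi e_1\|^2)$, where $\Pi$ projects onto $\operatorname{span}(Pz_1,\ldots,Pz_q)$. Exchangeability of the coordinates gives $\mathbb E\|\Pi e_1\|^2\le q/D'$. Accuracy $\epsilon=\frac12$ thus requires $q\ge D'/2$, for every $\nu$.

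*Lower bound of order $d^{1/(k-1)}$.* For large $d$, take $Q=\lfloor c\,d^{1/(k-1)}\rfloor$ in Theorem 3.1. Its event has probability at least $0.9$, so every span method with $Q$ directions has expected loss at least $0.72f_{\rm hard}(0)$. Taking $\kappa=2$ and $\epsilon=\frac12$ gives $A_\nu\ge c\,d^{1/(k-1)}$. For bounded $d$, this follows from the bound of order $D$.

*Gaussian directions.* We supply the missing step in the argument for (1). The ZO-GD update has the law of
$$x^+=x-\frac{\gamma X}{n}\,g-\frac{\gamma\|g\|\sqrt X}{n}\,G_\perp,$$
where $X$ is chi-square with $n$ degrees of freedom and $G_\perp$ is an independent standard Gaussian on $g^\perp$. Apply Lemma A.7 conditionally on $X$, and then use smoothness:
$$\mathbb Ef(x^+)\le f(x)-\gamma\|g\|^2+\frac{L\gamma^2}2\Big(1+\frac{D+3}n\Big)\|g\|^2.$$
With $\gamma=n/((D+n+3)L)$, the PL inequality gives (1) with $D+3$ in place of $D_e+1$. Taking $n=1$ shows that $A_\nu=O(D)$. ∎

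### A.4 Proof of Proposition 3.4

Let $p=1/(4\mathbb E\zeta^4)$ for $\zeta\sim\nu$. Fix a sufficiently large $K>64/p$ and put $\kappa_0=2K$. Rescaling the loss and the step size, we may assume $L=K$, so that $\mu\le\frac12$.

*Quadratics.* On $f=\lambda w^2/2$, Jensen's inequality gives $\mathbb Ef(x_1)\ge(1-\gamma\lambda)^2f(x_0)$. Taking $\lambda=L$ and $\lambda=\mu$ yields
$$\gamma\le2/K,\qquad\eta\le2\gamma K/\kappa.$$
It remains to prove $\gamma\le C_1\sqrt{n^{k-1}/d}$ for a large constant $C_1$. Suppose otherwise. Then $d>C_1^2n^{k-1}$.

*A smooth loss.* With $U$ from (2), define
$$f(x)=\tfrac12w^2+\tfrac12F(w,U(y)),\qquad F(w,r)=\frac{w^2r}{V},\qquad V=1+w^2+r.$$
This loss is $C^\infty$ and has minimum zero. For $r\ge0$, differentiation gives
$$0\le F_r\le1,\quad|F_{rr}|\le\frac2V,\quad|F_{wr}|\le\frac8{\sqrt V},\quad|F_{ww}|\le10,\quad wF_w\ge0.$$
By Lemma A.1, $\|\nabla^2f\|$ and $\operatorname{tr}\nabla^2f$ are bounded above by an absolute constant. The trace bound uses $F_r\ge0$. Also $\|\nabla f\|^2\ge w^2\ge f$. Hence $f\in\mathcal F_d(K,\frac12,1)$ for large $K$.

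*One step.* Start at $x_0=e_d$, where $f(x_0)=\frac12$ and $\nabla f(x_0)=e_d$. Put $X=\frac1n\sum_j(z_j^{(d)})^2$. The update has coefficients $a_j=-\gamma z_j^{(d)}/n$. Thus $\|a\|^2=\gamma^2X/n$, and the new value of $w$ is $1-\gamma X$.

The Paley–Zygmund inequality gives $\mathbb P(X\ge\frac12)\ge p$, and Markov's inequality gives $\mathbb P(X>K/4)\le4/K\le p/4$. For large $C_1$, Lemma A.2 applies with $Q=\lfloor(c_0d)^{1/(k-1)}\rfloor\ge n$ and fails with probability at most $p/4$.

With probability at least $p/2$, we therefore have $\frac12\le w\le1$, $\|a\|^2\ge C_1^2n^{k-2}/(2d)\ge1/m^2$, and
$$U(y)\ge c\,d\,n^{2-k}\|a\|^2\ge cC_1^2/2\ge2.$$
On this event $F\ge\frac18$. Consequently,
$$2\,\mathbb Ef(x_1)\ge(1-\gamma)^2+\frac p{16}\ge1-\frac4K+\frac p{16}>1=2f(x_0).$$
This contradicts the assumed decrease. ∎
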